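\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Bregman Proximal Dogleg Majorization with Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorems of Zhao, Wang, Yuan and Peng for SHBB-PDOME, a proximal dogleg method for quadratic problems with nonconvex regularization. The proof follows one scalar, the gap between the current Lyapunov value and the next objective value. This gap controls the step, the Lyapunov decrease, and a subgradient at the safeguard point. Applying the Kurdyka--{\L}ojasiewicz (K{\L}) inequality at that point gives a single estimate, from which both finite length and the convergence rates follow. No abstract convergence theorem is used. The original parameter range is retained, while the original hypotheses on the gradient mismatch and on ratios of consecutive steps are not needed.
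\end{abstract}

\begin{keyword}
Nonconvex composite optimization; Proximal dogleg methods; Kurdyka--{\L}ojasiewicz inequality; Finite length.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The problem studied here is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n}Q(x):=s(x)+r(x),
\end{equation}
in which $s$ is quadratic with Hessian $\mathbf M\succeq0$, the function $r:\mathbb R^n\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $\inf Q>-\infty$. Least squares with an $\ell_0$ penalty, an $\ell_{1/2}$ penalty or a rank constraint has this form.

Zhou and Dai \cite{pdom} introduced proximal dogleg opportunistic majorization (PDOM) for \eqref{eq:problem}. Each iteration computes two points and keeps the one with the lower objective value. The first uses a direction between the gradient and Newton directions. The second, called the safeguard, is an ordinary proximal gradient step. Extrapolation was added in \cite{pdome}. Zhao, Wang, Yuan and Peng \cite{source} then added Barzilai--Borwein steplengths and a Bregman distance, obtaining SHBB-PDOME.

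The main result of \cite{source} comes in three parts. Its Theorem~3.1 shows that cluster points are critical. Its Theorem~3.2 proves finite length under four further conditions: (C1) the iterates $x^k$ are bounded; (C2) a Lyapunov function $\mathcal H$ is a K{\L} function; (C3) $\sum_k\|e^k\|<\infty$, where $e^k$ is the mismatch between the true gradient and the one used in the selected step; and (C4) $\|x^k-x^{k-1}\|=O(\|x^{k+1}-x^k\|)$. Its Theorem~3.3 gives rates if also $\|e^k\|=O(\|x^{k+1}-x^k\|)$. The last three conditions serve to bound a subgradient of $\mathcal H$ at the selected iterate. Finite length is then deduced from the abstract theorem of Frankel, Garrigos and Peypouquet \cite{fgp}, and the rates require a second K{\L} argument. Table~\ref{tab:comparison} compares these requirements with ours.

\begin{table}[htbp]
\centering
\caption{Requirements of the two analyses of SHBB-PDOME.}
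\label{tab:comparison}
\begin{tabular}{lccccc}
\toprule
Result & Iterates & K{\L} hypothesis & (C3), (C4) & Step bound on $e^k$ & Uses \cite{fgp}\\
\midrule
\cite[Theorem 3.2]{source} & Bounded & $\mathcal H$, everywhere & Yes & No & Yes\\
\cite[Theorem 3.3]{source} & Bounded & $\mathcal H$, everywhere & Yes & Yes & Yes\\
Theorems \ref{thm:length}, \ref{thm:rates} & One cluster point & $Q$ or $\mathcal H$, at that point & No & No & No\\
\bottomrule
\end{tabular}
\end{table}

The K{\L} inequality need not be applied at the selected iterate. Its use at an auxiliary proximal point appears in the work of Li and Lin \cite{lilin} and of Bonettini et al.\ \cite{blppr}. The closest general result is that of Bonettini, Ochs, Prato and Rebegoldi \cite[Theorem~5]{bopr}, which could be combined with Lemma~\ref{lem:gap} below to obtain finite length for bounded sequences. Its proof passes through the uniformized K{\L} property and a recursion coupling successive steps, and the theorem does not give rates.

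A shorter argument is available for smooth descent methods. Absil, Mahony and Andrews \cite{ama} bound each step by one term of a telescoping sum, and this bound also traps the iterates near a cluster point. We recover their argument for SHBB-PDOME by adding a square root to the desingularizing function and distinguishing two cases. This device comes from the K{\L} calculus for Lyapunov functions: see Josz, Lai and Li \cite{jll} and Khanh, Mordukhovich and Tran \cite[Proposition~2.9]{kmt} for smooth objectives, and \cite[Theorem~3.6]{lipong} and \cite[Proposition~2.1]{xlp} for related nonsmooth results. Our contribution is the way these ideas are applied.

\begin{itemize}
\item We show that one chain of inequalities, \eqref{eq:chain}, bounds everything needed in terms of a single gap $\sigma_k$. The optimality condition of the dogleg subproblem is never used, so the mismatch $e^k$ does not have to be estimated.
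\item We derive one K{\L} estimate, \eqref{eq:key}, in which all quantities carry the same index. It gives finite length by telescoping and the rates by squaring.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} states the algorithm and contains the convergence proofs, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\mathbf M}^2:=x^\top\mathbf Mx$, and $L_s:=\lambda_{\max}(\mathbf M)$, which is assumed positive as in \cite{source}. In the next two definitions, $f$ is proper and lower semicontinuous.

\begin{definition}[Subdifferentials \cite{rw}]\label{def:sub}
Let $f(x)<\infty$. Then $w\in\hat\partial f(x)$ means that $f(z)\ge f(x)+\langle w,z-x\rangle+o(\|z-x\|)$ as $z\to x$. We write $w\in\partial f(x)$ if there are $x^j\to x$ and $w^j\to w$ with $f(x^j)\to f(x)$ and $w^j\in\hat\partial f(x^j)$. The point $x$ is critical if $0\in\partial f(x)$.
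\end{definition}

Two rules are immediate for a function $G$ of class $C^1$. First, $\partial(f+G)=\partial f+\nabla G$. Second, if $u$ minimizes $f+G$, then $-\nabla G(u)\in\hat\partial f(u)\subseteq\partial f(u)$.

\begin{definition}[K{\L} property \cite{abrs}]\label{def:kl}
Let $\partial f(x^\star)\neq\emptyset$. The K{\L} property holds at $x^\star$ if there are $\varrho,\varsigma>0$ and a continuous concave function $\psi$ on $[0,\varsigma)$, with $\psi(0)=0$ and with $\psi'$ continuous and positive on $(0,\varsigma)$, such that
\[
\psi'\bigl(f(x)-f(x^\star)\bigr)\,\|w\|\ge1
\]
whenever $\|x-x^\star\|<\varrho$, $0<f(x)-f(x^\star)<\varsigma$ and $w\in\partial f(x)$. It holds with exponent $\theta\in[0,1)$ if one can take $\psi(t)=ct^{1-\theta}$ with $c>0$. A K{\L} function has the property at every point where $\partial f$ is nonempty.
\end{definition}

\subsection{Bregman Geometry and the Dogleg Direction}\label{sec:dogleg}

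\noindent\textbf{Bregman geometry.}
Fix $h\in C^2(\mathbb R^n)$ with $\ell I\preceq\nabla^2h\preceq\Lambda I$, where $0<\ell\le\Lambda$. Taylor's formula gives
\begin{equation}\label{eq:bregman}
\frac\ell2\|x-y\|^2\le D(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\frac\Lambda2\|x-y\|^2.
\end{equation}
In \cite{source} the kernel is essentially smooth and satisfies these Hessian bounds on the interior of its domain. This is the same class of kernels. Indeed, the upper bound makes $\nabla h$ Lipschitz on that convex open set, whereas essential smoothness makes $\|\nabla h\|$ blow up at each boundary point. Hence the boundary is empty and the domain is $\mathbb R^n$.

\medskip
\noindent\textbf{Dogleg direction.}
Fix $\beta>0$ and $0<\tau_{\min}\le1/(L_s+\beta)$. Given $g_k\ne0$, $\tau_k\in[\tau_{\min},1/(L_s+\beta)]$ and $\mu\in[1,2]$, the dogleg direction of \cite{source} is $-P_\mu g_k$. The matrix $P_\mu$, the local steplength and the projected gradient are
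\[
P_\mu:=(2-\mu)\tau_kI+(\mu-1)(\mathbf M+\beta I)^{-1},\qquad
\eta_\mu:=\frac{g_k^\top P_\mu^2g_k}{g_k^\top P_\mu g_k},\qquad
g_\mu:=\frac{P_\mu g_k}{\eta_\mu}.
\]
The matrix $P_\mu$ is a convex combination of two symmetric matrices with spectra in $[\tau_{\min},1/\beta]$, and $\eta_\mu$ is a weighted mean of its eigenvalues. Therefore
\begin{equation}\label{eq:eta}
\tau_{\min}\le\eta_\mu\le1/\beta.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Algorithm Description}

Fix $\gamma\in(0,1)$, $\eta\in(0,\ell/L_s)$, $\zeta\in[0,1)$ and $x^{-1}=x^0\in\operatorname{dom}r$. At iteration $k$, put
\[
\Delta_k:=x^k-x^{k-1},\qquad y^k:=x^k+\zeta\Delta_k,\qquad g_k:=\nabla s(y^k).
\]
Both candidates of SHBB-PDOME are global solutions of a problem of the form
\begin{equation}\label{eq:sub}
\min_x\ r(x)+\langle p,x-y^k\rangle+\frac1tD(x,y^k).
\end{equation}
\begin{enumerate}
\item \emph{Safeguard candidate.} Let $v^{k+1}$ solve \eqref{eq:sub} with $(p,t)=(g_k,\eta)$.
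\item \emph{Dogleg candidate.} If $g_k\neq0$, choose $\tau_k\in[\tau_{\min},1/(L_s+\beta)]$ and try finitely many $\mu\in[1,2]$. For each, let $\tilde x$ solve \eqref{eq:sub} with $(p,t)=(g_\mu,\gamma\eta_\mu)$. Accept the first $\tilde x$, if any, for which
\begin{equation}\label{eq:tests}
s(\tilde x)\le s(y^k)+\langle g_\mu,\tilde x-y^k\rangle+\frac{D(\tilde x,y^k)}{\eta_\mu},
\qquad
\langle g_\mu-g_k,x^k-y^k\rangle\le0.
\end{equation}
\item \emph{Selection.} Put $x^{k+1}=\tilde x$ if a candidate was accepted and $Q(\tilde x)\le Q(v^{k+1})$. In every other case put $x^{k+1}=v^{k+1}$.
\end{enumerate}
In \cite{source}, $\tau_k$ comes from a Barzilai--Borwein rule clipped to the stated interval, and $\mu$ runs through a fixed grid. Our proof applies to any choice of either.

\subsection{Assumptions and Comparison of the Candidates}

We use the same constants and Lyapunov function as \cite{source}. They are
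\[
\mathcal A:=\frac12\min\Bigl\{\frac{(1-\gamma)\beta\ell}{\gamma},\ \frac\ell\eta-L_s\Bigr\}>0,\qquad
\mathcal B:=\frac12\max\Bigl\{\frac{\Lambda}{\gamma\tau_{\min}},\ \frac\Lambda\eta-\lambda_{\min}(\mathbf M)\Bigr\},
\]
and, with $b:=\mathcal A(1-\zeta)$,
\[
\delta:=b\zeta+\mathcal B\zeta^2,\qquad
\mathcal H(x,z):=Q(x)+\delta\|x-z\|^2,\qquad
H_k:=\mathcal H(x^k,x^{k-1}).
\]
The following assumption, also made in \cite{source}, is in force from now on.

\begin{assumption}\label{ass}
The subproblems \eqref{eq:sub} have solutions, the iteration is run indefinitely, and $\zeta<\sqrt{\mathcal A}/(\sqrt{\mathcal A}+\sqrt{\mathcal B})$.
\end{assumption}

Since $b-\delta=\mathcal A(1-\zeta)^2-\mathcal B\zeta^2$, the condition on $\zeta$ says exactly that $\delta<b$. Set
\[
\varepsilon:=1-\delta/b>0,\qquad C:=\max\{1,2\mathcal B\}/\sqrt b.
\]
The first lemma is a version of the candidate estimates in \cite{source}, proved for both candidates from one formula.

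\begin{lemma}[Comparison inequality]\label{lem:compare}
For $u\in\{x^{k+1},v^{k+1}\}$ and $z=x^k$,
\begin{equation}\label{eq:compare}
Q(u)+\mathcal A\|u-y^k\|^2\le Q(z)+\mathcal B\|z-y^k\|^2.
\end{equation}
For $u=v^{k+1}$ this holds for every $z\in\mathbb R^n$. Moreover, some $w^k\in\hat\partial Q(v^{k+1})$ satisfies $\|w^k\|\le2\mathcal B\|v^{k+1}-y^k\|$.
\end{lemma}

\begin{proof}
Since $s$ is quadratic, the objective of \eqref{eq:sub} equals $Q+G-s(y^k)$, where
\[
G(x):=\langle p-g_k,x-y^k\rangle+\frac1tD(x,y^k)-\frac12\|x-y^k\|_{\mathbf M}^2.
\]
A solution $u$ thus satisfies $Q(u)+G(u)\le Q(z)+G(z)$ for all $z$, and it remains to bound $G$.

For the safeguard, $G$ and $\nabla G$ vanish at $y^k$, and $2\mathcal AI\preceq\nabla^2G=\eta^{-1}\nabla^2h-\mathbf M\preceq2\mathcal BI$. Hence $\mathcal A\|x-y^k\|^2\le G(x)\le\mathcal B\|x-y^k\|^2$ for all $x$, and $w^k:=-\nabla G(v^{k+1})$ has the stated properties.

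For an accepted dogleg candidate, the two tests \eqref{eq:tests}, together with \eqref{eq:bregman} and \eqref{eq:eta}, give respectively
\[
G(\tilde x)\ge\frac{1-\gamma}{\gamma\eta_\mu}D(\tilde x,y^k)\ge\mathcal A\|\tilde x-y^k\|^2,
\qquad
G(x^k)\le\frac{D(x^k,y^k)}{\gamma\eta_\mu}\le\mathcal B\|x^k-y^k\|^2.\qedhere
\]
\end{proof}

\subsection{Lyapunov Descent and Criticality}

\begin{lemma}[Gap estimates]\label{lem:gap}
The number $H_k-Q(x^{k+1})$ is nonnegative, and its square root $\sigma_k$ satisfies
\begin{gather}
H_k-\sigma_k^2\le Q(v^{k+1})\le H_k,\label{eq:sandwich}\\
\max\bigl\{\|x^{k+1}-x^k\|,\ \|v^{k+1}-x^k\|,\ \|w^k\|\bigr\}\le C\sigma_k,\label{eq:bounds}\\
H_k-H_{k+1}\ge\varepsilon\sigma_k^2.\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
Let $u\in\{x^{k+1},v^{k+1}\}$. Then
\begin{equation}\label{eq:chain}
b\|u-x^k\|^2\ \le\ \mathcal A\|u-y^k\|^2+b\zeta\|\Delta_k\|^2\ \le\ H_k-Q(u)\ \le\ H_k-Q(x^{k+1}).
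\end{equation}
The first inequality is convexity of $\|\cdot\|^2$, applied to $u-x^k=(1-\zeta)\frac{u-y^k}{1-\zeta}+\zeta\Delta_k$. The second is \eqref{eq:compare} with $z=x^k$, because $x^k-y^k=-\zeta\Delta_k$. The third is the selection rule.

Nonnegativity, \eqref{eq:sandwich} and the two distance bounds can be read off from \eqref{eq:chain}. The chain also gives $\|w^k\|\le2\mathcal B\sigma_k/\sqrt{\mathcal A}\le C\sigma_k$ and $H_k-H_{k+1}=\sigma_k^2-\delta\|x^{k+1}-x^k\|^2\ge(1-\delta/b)\sigma_k^2$.
\end{proof}

As in \cite{source}, criticality is obtained through the safeguard points.

\begin{theorem}[Criticality]\label{thm:critical}
If $x^\star$ is a cluster point of $\{x^k\}$, then $0\in\partial Q(x^\star)$ and $H_k\downarrow Q(x^\star)$.
\end{theorem}

\begin{proof}
Since $H_k\ge\inf Q$, inequality \eqref{eq:descent} shows that $H_k$ decreases to a finite limit $H_\infty$ and that $\sigma_k\to0$. By \eqref{eq:sandwich} and \eqref{eq:bounds}, $Q(v^{k+1})\to H_\infty$, while $\Delta_k$, $v^{k+1}-x^k$ and $w^k$ tend to zero. Along a subsequence with $x^k\to x^\star$, we therefore have $y^k\to x^\star$ and $v^{k+1}\to x^\star$. Lower semicontinuity gives $Q(x^\star)\le H_\infty$, and \eqref{eq:compare} with $u=v^{k+1}$ and $z=x^\star$ gives $H_\infty\le Q(x^\star)$. Thus $Q(v^{k+1})\to Q(x^\star)$, and $0\in\partial Q(x^\star)$ by Definition~\ref{def:sub}.
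\end{proof}

\subsection{Finite Length and Rates under the K{\L} Property}

The sum rule gives
\begin{equation}\label{eq:subH}
\partial\mathcal H(x,z)=\bigl\{\bigl(w+2\delta(x-z),\,-2\delta(x-z)\bigr):w\in\partial Q(x)\bigr\}.
\end{equation}
Taking $z=x$ shows that the K{\L} property of $\mathcal H$ at $(x^\star,x^\star)$ implies that of $Q$ at $x^\star$, with the same $\psi$.

\begin{theorem}[Finite length]\label{thm:length}
Let $x^\star$ be a cluster point of $\{x^k\}$. Suppose that $Q$ has the K{\L} property at $x^\star$, or that $\mathcal H$ has it at $(x^\star,x^\star)$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to the critical point $x^\star$.
\end{theorem}

\begin{proof}
In either case, let $\varrho,\varsigma,\psi$ be as in Definition~\ref{def:kl} for $Q$. Put $E_k:=H_k-Q(x^\star)$, so that $E_k\downarrow0$. If some $E_k$ is zero, then \eqref{eq:descent} and \eqref{eq:bounds} make the sequence eventually constant, and we are done. Assume that every $E_k$ is positive, and define the concave function
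\[
\Phi(t):=2\sqrt{2t}+2C\psi(t/2),\qquad\text{with}\qquad\Phi'(t)=\sqrt{2/t}+C\psi'(t/2).
\]
We claim that
\begin{equation}\label{eq:key}
\sigma_k\,\Phi'(E_k)\ge1\qquad\text{whenever }E_k<\varsigma\text{ and }\|v^{k+1}-x^\star\|<\varrho.
\end{equation}
If $\sigma_k^2\ge E_k/2$, the first term of $\Phi'$ suffices. Otherwise \eqref{eq:sandwich} gives $E_k/2<Q(v^{k+1})-Q(x^\star)\le E_k$. Since $\psi'$ is nonincreasing, the K{\L} inequality at $v^{k+1}$ then yields $1\le\psi'(E_k/2)\|w^k\|\le C\psi'(E_k/2)\sigma_k$, so the second term suffices.

For every $k$ to which \eqref{eq:key} applies, \eqref{eq:bounds}, \eqref{eq:descent} and concavity give
\begin{equation}\label{eq:telescope}
\|x^{k+1}-x^k\|\le C\sigma_k^2\,\Phi'(E_k)
\le\frac C\varepsilon\Phi'(E_k)(E_k-E_{k+1})
\le\frac C\varepsilon\bigl(\Phi(E_k)-\Phi(E_{k+1})\bigr).
\end{equation}
To see that this covers all large $k$, let $W_k:=\|x^k-x^\star\|+(C/\varepsilon)\Phi(E_k)$. Because $x^\star$ is a cluster point, we can choose $k_0$ with $W_{k_0}<\varrho/2$, so large that $E_k<\varsigma$ and $C\sigma_k<\varrho/2$ for all $k\ge k_0$. If $k\ge k_0$ and $W_k<\varrho/2$, then $\|v^{k+1}-x^\star\|<\varrho$ by \eqref{eq:bounds}, and \eqref{eq:telescope} gives $W_{k+1}\le W_k$. By induction, \eqref{eq:key} and \eqref{eq:telescope} apply to every $k\ge k_0$.

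Summing \eqref{eq:telescope} proves finite length. Hence the sequence converges to its cluster point $x^\star$, and
\begin{equation}\label{eq:tail}
\|x^k-x^\star\|\le\sum_{j\ge k}\|x^{j+1}-x^j\|\le\frac C\varepsilon\Phi(E_k),\qquad k\ge k_0.
\end{equation}
The limit is critical by Theorem~\ref{thm:critical}.
\end{proof}

\begin{theorem}[Rates]\label{thm:rates}
Let $x^\star$ be a cluster point of $\{x^k\}$, and let $\mathcal H$ have the K{\L} property at $(x^\star,x^\star)$ with exponent $\theta$.
\begin{enumerate}
\item[(i)] If $\theta=0$, then $x^k=x^\star$ for all large $k$.
\item[(ii)] If $0<\theta\le1/2$, then $\|x^k-x^\star\|=O(q^k)$ for some $q\in(0,1)$.
\item[(iii)] If $1/2<\theta<1$, then $\|x^k-x^\star\|=O\bigl(k^{-(1-\theta)/(2\theta-1)}\bigr)$.
\end{enumerate}
For (ii) and (iii), it is enough that $Q$ has exponent $\theta$ at $x^\star$.
\end{theorem}

\begin{proof}
We keep the notation of the preceding proof and may again assume that every $E_k$ is positive.

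\emph{(i).} The points $z^k:=(v^{k+1},v^{k+1}-\Delta_{k+1})$ tend to $(x^\star,x^\star)$. Their values
\[
\mathcal H(z^k)=Q(v^{k+1})+\delta\|\Delta_{k+1}\|^2\ge H_{k+1}>Q(x^\star)
\]
tend to $Q(x^\star)$. By \eqref{eq:subH} with $w=w^k$, there are subgradients of $\mathcal H$ at $z^k$ that tend to zero. This contradicts the K{\L} inequality with $\psi'\equiv c$. So some $E_k$ vanishes, and the sequence is eventually constant.

\emph{(ii) and (iii).} Let $\vartheta:=\max\{\theta,1/2\}$. As $t\downarrow0$, we have $\Phi'(t)=O(t^{-\vartheta})$ and $\Phi(t)=O(t^{1-\vartheta})$. By \eqref{eq:descent}, \eqref{eq:key} and \eqref{eq:tail}, there is $\nu\in(0,1)$ such that, for large $k$,
\[
E_k-E_{k+1}\ge\varepsilon\,\Phi'(E_k)^{-2}\ge\nu E_k^{2\vartheta},
\qquad
\|x^k-x^\star\|=O(E_k^{1-\vartheta}).
\]
If $\theta\le1/2$, then $E_{k+1}\le(1-\nu)E_k$, which proves (ii) with $q=\sqrt{1-\nu}$. If $\theta>1/2$, convexity of $t\mapsto t^{1-2\theta}$ gives
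\[
E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge(2\theta-1)E_k^{-2\theta}(E_k-E_{k+1})\ge(2\theta-1)\nu.
\]
Hence $E_k=O(k^{-1/(2\theta-1)})$, which proves (iii).
\end{proof}

\begin{remark}[Relation to the original statements]
Condition (C1) supplies a cluster point $x^\star$. By Theorem~\ref{thm:critical} and \eqref{eq:subH}, $0\in\partial\mathcal H(x^\star,x^\star)$, so (C2) supplies the K{\L} property there. Theorems~\ref{thm:critical}--\ref{thm:rates} therefore contain Theorems~3.1--3.3 of \cite{source}, for the same kernels and parameters. Conditions (C3) and (C4) and the step bound on $e^k$ can be deleted from those statements. In particular, since proper lower semicontinuous semialgebraic functions are K{\L} functions \cite{abrs}, for semialgebraic $Q$ either $\|x^k\|\to\infty$ or the iterates converge to a critical point with finite length.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

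The convergence theory of SHBB-PDOME follows from two estimates. The chain \eqref{eq:chain} reduces an iteration to the scalar $\sigma_k$, and \eqref{eq:key} bounds this scalar from below in terms of the remaining Lyapunov decrease. Criticality, finite length and the three rate regimes then follow without any hypothesis on the gradient mismatch or on step ratios. The bound on $\zeta$ in Assumption~\ref{ass} is that of \cite{source}, and extrapolation parameters above it are not covered here.

\begin{thebibliography}{99}

\bibitem{pdom} Y. Zhou, W. Dai, Proximal dogleg opportunistic majorization for nonconvex and nonsmooth optimization, arXiv:2402.19176 (2024).

\bibitem{pdome} F. Zhao, Q. Wang, M. Ding, Z. Peng, Accelerated proximal dogleg majorization for sparse regularized quadratic optimization problem, arXiv:2509.00504 (2025).

\bibitem{source} F. Zhao, Q. Wang, J. Yuan, Z. Peng, Bregman proximal dogleg opportunistic majorization with extrapolation and structured hybrid Barzilai--Borwein steplengths for nonconvex sparse quadratic optimization, arXiv:2611.39724 (2026).

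\bibitem{fgp} P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165 (2015) 874--900.

\bibitem{lilin} H. Li, Z. Lin, Accelerated proximal gradient methods for nonconvex programming, Advances in Neural Information Processing Systems 28 (2015).

\bibitem{blppr} S. Bonettini, I. Loris, F. Porta, M. Prato, S. Rebegoldi, On the convergence of a linesearch based proximal-gradient method for nonconvex optimization, arXiv:1605.03791 (2016).

\bibitem{bopr} S. Bonettini, P. Ochs, M. Prato, S. Rebegoldi, An abstract convergence framework with application to inertial inexact forward--backward methods, arXiv:2302.07545 (2023).

\bibitem{ama} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531--547.

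\bibitem{jll} C. Josz, L. Lai, X. Li, Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients, arXiv:2307.03331 (2023).

\bibitem{kmt} P. D. Khanh, B. S. Mordukhovich, D. B. Tran, Convergence of first-order algorithms with momentum from the perspective of an inexact gradient descent method, arXiv:2505.03050 (2025).

\bibitem{lipong} G. Li, T. K. Pong, Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods, Found. Comput. Math. 18 (2018) 1199--1232.

\bibitem{xlp} J. Xu, G. Li, T. K. Pong, Kurdyka--{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263 (2026).

\bibitem{rw} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{abrs} H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality, Math. Oper. Res. 35 (2010) 438--457.

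\end{thebibliography}
\end{document}
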